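\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Social Learning as Centralized Detection with a Random Prior:
A Short Proof of the Gaussian Gap Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social learning, the agents of a network choose among competing hypotheses by
combining private observations with the beliefs of their neighbors. For binary
Gaussian problems, Scala, Carpentiero, Matta, and Sayed showed that the error
probability of an agent, divided by that of the optimal centralized detector,
converges to an exponential network factor times a hyperbolic cosine that depends
on the initial beliefs. We give a short proof of their theorem, under the same
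assumptions. It rests on an exact finite-time reduction: \emph{each agent decides
as the centralized detector would if its log prior ratio were replaced by an
independent Gaussian variable}. A wrong prior costs the centralized detector a
hyperbolic cosine, and the Gaussian average of this cost is the claimed product.
The argument also shows that the ratio is within $O(1/t)$ of its limit at time $t$.
\end{abstract}

\section{Introduction and Related Work}

\IEEEPARstart{S}{ocial} learning (SL) allows a group of agents to solve a
hypothesis testing problem without a fusion center~\cite{book,lalitha,nedic}. At
every instant, each agent updates a probability vector over the hypotheses
(\emph{the belief}) with a new observation, and averages the result geometrically
with those of its neighbors. For independent data, the optimal centralized error
exponent is attained by \emph{traditional SL} when the combination matrix is doubly
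stochastic, and by the reweighted \emph{NB$^2$ strategy} when it is only
left-stochastic~\cite{book,NB2,HuangWang}.

Equal exponents do not imply equal error probabilities. Huang and
Wang~\cite{HuangWang} bounded the ratio between the decentralized and centralized
error probabilities by a constant. Scala, Carpentiero, Matta, and
Sayed~\cite[Thm.~1]{source} then found the exact limit of this ratio for binary
Gaussian problems, and their theorem is the subject of the present article. A later
work by the same authors~\cite{limit} treats general likelihoods by exact
large-deviation asymptotics. Its main theorems concern a different detector, the
optimal one based on all the raw data that can reach an agent.

The only earlier proof of the Gaussian formula known to us is the one
in~\cite[Apps.~A and~B]{source}. It writes the ratio in terms of four Gaussian
tails, expands the mean and variance of the agent's statistic through two auxiliary
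series, and follows four quadratic exponents through upper and lower tail bounds.
The network factor appears at the end, when the linear parts of the two series
cancel.

We instead compare the two \emph{decision rules}, before estimating any
probability. After a rescaling, the statistic of an agent is the centralized log
likelihood ratio plus independent noise, which acts as a random prior. Only the
centralized detector then needs to be analyzed, and one elementary integral
suffices. Both factors of the formula arise from a single Gaussian expectation,
with no cancellation to verify.

The ingredients have precedents. The unfolded belief recursion from which we start
is the one used in~\cite{source}. Writing a local statistic as the centralized one
plus an error of bounded variance is standard for running consensus~\cite{braca};
our rescaling makes this error independent of the centralized statistic and of the
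hypothesis. The resulting reduction is an explicit case of the classical principle
that any decision rule can be reproduced by randomizing a sufficient
statistic~\cite{halmos,bahadur}. The Bayes risk under a wrong prior is studied
in~\cite{varshney}, and our estimate of it is a Gaussian instance of exponential
tilting~\cite{bahadurrao}. No result from these works is assumed below.

\section{Background and Notation}

There are $K$ agents and two hypotheses, $\theta_1$ and $\theta_2$, with prior
probabilities $\pi(\theta_1)$ and $\pi(\theta_2)$. Random quantities are in bold.
Under hypothesis $\theta$, the observation $\bm{x}_{k,t}$ of agent $k$ at time
$t\geq1$ has a Gaussian density $\ell_k(\cdot|\theta)$ with mean $m_k(\theta)$ and
variance $s_k^2>0$, and the observations are independent over $k$ and $t$. Let
\begin{equation}
\bm{\lambda}_{k,t}\triangleq
\log\frac{\ell_k(\bm{x}_{k,t}|\theta_1)}{\ell_k(\bm{x}_{k,t}|\theta_2)},
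\qquad
\Delta_k\triangleq\frac{\big(m_k(\theta_2)-m_k(\theta_1)\big)^2}{2s_k^2},
\qquad
\Delta\triangleq\sum_{k=1}^K\Delta_k .
\end{equation}
The variable $\bm{\lambda}_{k,t}$ is affine in $\bm{x}_{k,t}$. It is Gaussian with
mean $\pm\Delta_k$ and variance $2\Delta_k$, where the upper sign refers to
$\theta_1$ and the lower sign to $\theta_2$. We regard constants as Gaussian
variables, so that $\Delta_k=0$ is allowed.

\begin{assumption}[\textbf{Prior, initial beliefs, and identifiability}]
\label{ass:model}
The prior $\pi$ and the deterministic initial beliefs $\mu_{k,0}$ have positive
entries, and $\Delta>0$.\hfill$\square$
\end{assumption}

\subsection{Network Graphs}

Agent $k$ gives weight $a_{jk}\geq0$ to agent $j$, and $A=[a_{jk}]$ is the
\emph{combination matrix}.

\begin{assumption}[\textbf{Combination matrix}]
\label{ass:matrix}
The columns of $A$ sum to $1$ (left-stochasticity), and $A$ is irreducible with a
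single eigenvalue on the unit circle (primitivity).\hfill$\square$
\end{assumption}

By the Perron--Frobenius theorem~\cite[Ch.~8]{horn}, the eigenvalue $1$ is simple,
it has a positive eigenvector $v$ with $\sum_jv_j=1$, and the other eigenvalues lie
inside the unit circle. Thus $A-v\mathbf{1}^{\top}$ has spectral radius below $1$,
where $\mathbf{1}$ is the all-ones vector. Since
$A^t-v\mathbf{1}^{\top}=(A-v\mathbf{1}^{\top})^t$ for $t\geq 1$, we have the
familiar estimate
\begin{equation}
[A^t]_{jk}=v_j+O(r^t)\qquad\text{for some }0<r<1.
\label{eq:mixing}
\end{equation}
Constants in the $O(\cdot)$ notation may depend on the model, but not on $t$.

\subsection{Learning Algorithms}

\textbf{\textit{Decentralized Strategies}.}
Given exponents $\gamma_j>0$, the beliefs evolve as
\begin{equation}
\bm{\mu}_{k,t}(\theta)\propto\prod_{j=1}^K
\Big[\bm{\mu}_{j,t-1}(\theta)\,\ell_j^{\gamma_j}(\bm{x}_{j,t}|\theta)\Big]^{a_{jk}}.
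\label{eq:recursion}
\end{equation}
We consider the two strategies of~\cite[Thm.~1]{source}. The first is traditional
SL ($\gamma_j=1$) with doubly stochastic $A$, for which $v_j=1/K$. The second is
NB$^2$ with $\gamma_j=1/v_j$. In both cases,
\begin{equation}
\gamma_j=\frac{\alpha}{v_j},\qquad
\text{where $\alpha=1/K$ for traditional SL and $\alpha=1$ for NB$^2$.}
\label{eq:alpha}
\end{equation}
Agent $k$ errs at time $t$ if its belief in the true hypothesis does not exceed its
belief in the other one. The probability of this event, averaged over $\pi$, is
denoted by $p_{k,t}$.\hfill$\square$

\textbf{\textit{Centralized Strategy with an Arbitrary Prior}.}
The log likelihood ratio of all the data up to time $t$,
\begin{equation}
\bm{L}_t\triangleq\sum_{\tau=1}^t\sum_{j=1}^K\bm{\lambda}_{j,\tau},
\end{equation}
is Gaussian with mean $\pm t\Delta$ and variance $2t\Delta$. A centralized detector
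that takes the log prior ratio to be $u\in\mathbb{R}$ decides by the sign of
$\bm{L}_t+u$. Its error probability is
\begin{equation}
P_t(u)\triangleq
\pi(\theta_1)\,\mathbb{P}_{\theta_1}[\bm{L}_t+u\leq0]
+\pi(\theta_2)\,\mathbb{P}_{\theta_2}[\bm{L}_t+u\geq0].
\label{eq:Pt}
\end{equation}
The maximum-a-posteriori rule uses the true value
$\xi\triangleq\log\big(\pi(\theta_1)/\pi(\theta_2)\big)$, so the optimal error
probability is $p_t^\star=P_t(\xi)$.\hfill$\square$

\section{Network Connectivity and Belief Initialization as a Random Prior}

Assumptions~\ref{ass:model} and~\ref{ass:matrix} are those of~\cite{source},
written for the Gaussian model. The next statement is~\cite[Thm.~1]{source}, with
the addition of a convergence rate.

\begin{theorem}[\textbf{Gaussian gap formula}]
\label{th:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:matrix} hold, and define
\begin{equation}
\varepsilon_k\triangleq\frac14\sum_{\tau=1}^\infty\sum_{j=1}^K
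\left(\frac{[A^\tau]_{jk}}{v_j}-1\right)^2\Delta_j,
\qquad
\xi_{\mathrm{net}}\triangleq\sum_{j=1}^Kv_j
\log\frac{\mu_{j,0}(\theta_1)}{\mu_{j,0}(\theta_2)},
\end{equation}
where the series converges by \eqref{eq:mixing}. For either strategy in
\eqref{eq:alpha} and every agent $k$, as $t\to\infty$,
\begin{equation}
\frac{p_{k,t}}{p_t^\star}
=\exp(\varepsilon_k)\,\cosh\left(\frac{\xi-\xi_{\mathrm{net}}/\alpha}{2}\right)
+O(1/t).
\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:proof}.
\end{IEEEproof}

The proof combines two facts, established in Appendix~\ref{app:aux}. First, agent
$k$ is a centralized detector whose log prior ratio is an independent Gaussian
variable $\bm{u}_t$, with limiting mean $\xi_{\mathrm{net}}/\alpha$ and limiting
variance $8\varepsilon_k$. Second, using $u$ in place of $\xi$ asymptotically
multiplies the centralized error probability by $\cosh((\xi-u)/2)$.

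The two factors in \eqref{eq:main} therefore have a common origin: \emph{the
initialization determines the bias of the random prior, and the network determines
its variance.} They multiply because adding centered Gaussian noise to the argument
of a hyperbolic cosine scales its expected value by a constant. This also explains
why a suitable initialization can remove the second factor but leaves the first
unchanged.

\begin{example}[\textbf{Two agents}]
Consider traditional SL with $K=2$, $\Delta_1=\Delta_2$, uniform initial beliefs,
and $a_{11}=a_{22}=(1+\rho)/2$, where $|\rho|<1$. Then \eqref{eq:recursion} gives
\[
2\log\frac{\bm{\mu}_{1,t}(\theta_1)}{\bm{\mu}_{1,t}(\theta_2)}
=\bm{L}_t+\bm{u}_t,\qquad
\bm{u}_t=\sum_{\tau=1}^t\rho^\tau
\big(\bm{\lambda}_{1,t-\tau+1}-\bm{\lambda}_{2,t-\tau+1}\big).
\]
The differences $\bm{\lambda}_{1,\tau}-\bm{\lambda}_{2,\tau}$ have the same law
under both hypotheses, and are independent of the sums
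$\bm{\lambda}_{1,\tau}+\bm{\lambda}_{2,\tau}$ that form $\bm{L}_t$. Hence
$\bm{u}_t$ is pure noise. Its variance tends to
$4\Delta_1\rho^2/(1-\rho^2)=8\varepsilon_1$.\hfill$\square$
\end{example}

\section{Conclusion}

We derived the Gaussian gap formula of~\cite{source} by identifying each agent with
a centralized detector that uses a random prior. The identification is exact at
finite times, and it separates the part of the argument that involves the network
from the part that involves rare events. It relies on the independence of
uncorrelated jointly Gaussian variables, so other observation models would require
an additional argument.

\appendices

\section{Auxiliary Results}
\label{app:aux}

\begin{lemma}[\textbf{Reduction to a random prior}]
\label{lem:random}
Fix an agent $k$. For all sufficiently large $t$, we have
$p_{k,t}=\mathbb{E}\,P_t(\bm{u}_t)$, where $\bm{u}_t$ is Gaussian with mean
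$\nu_t=\xi_{\mathrm{net}}/\alpha+O(1/t)$ and variance
$\sigma_t^2=8\varepsilon_k+O(1/t)$.
\end{lemma}

\begin{IEEEproof}
Let $\sum_{j,\tau}$ denote summation over $1\leq j\leq K$ and $1\leq\tau\leq t$,
and set
\[
w_{j,\tau}\triangleq\frac{[A^\tau]_{jk}}{v_j},\qquad
\bar w_t\triangleq\frac{1}{t\Delta}\sum_{j,\tau}w_{j,\tau}\,\Delta_j,\qquad
\xi_{k,t}\triangleq\sum_{j=1}^K[A^t]_{jk}
\log\frac{\mu_{j,0}(\theta_1)}{\mu_{j,0}(\theta_2)}.
\]
By \eqref{eq:mixing}, the average weight satisfies $\bar w_t=1+O(1/t)$, so it is
positive for large $t$. Taking log ratios in \eqref{eq:recursion} and iterating, we
get
\begin{equation}
\log\frac{\bm{\mu}_{k,t}(\theta_1)}{\bm{\mu}_{k,t}(\theta_2)}
=\xi_{k,t}+\alpha\sum_{j,\tau}w_{j,\tau}\,\bm{\lambda}_{j,t-\tau+1}
=\alpha\,\bar w_t\,(\bm{L}_t+\bm{u}_t),
\end{equation}
where
\begin{equation}
\bm{u}_t\triangleq\frac{\xi_{k,t}}{\alpha\,\bar w_t}
+\frac{1}{\bar w_t}\sum_{j,\tau}(w_{j,\tau}-\bar w_t)\,\bm{\lambda}_{j,t-\tau+1}.
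\label{eq:u}
\end{equation}
Thus agent $k$ decides by the sign of $\bm{L}_t+\bm{u}_t$.

By the definition of $\bar w_t$, the quantity
$\sum_{j,\tau}(w_{j,\tau}-\bar w_t)\Delta_j$ is zero. Under either hypothesis, this
quantity is, up to sign, the mean of the sum in \eqref{eq:u}, and it is also half
the covariance of that sum with $\bm{L}_t$. Since $\bm{u}_t$ and $\bm{L}_t$ are
jointly Gaussian, they are independent under either hypothesis. Moreover,
$\bm{u}_t$ has the same law under both, with mean
$\nu_t=\xi_{k,t}/(\alpha\bar w_t)$ and variance
\begin{equation}
\sigma_t^2=\frac{2}{\bar w_t^2}\sum_{j,\tau}(w_{j,\tau}-\bar w_t)^2\Delta_j
=\frac{2}{\bar w_t^2}
\bigg[\sum_{j,\tau}(w_{j,\tau}-1)^2\Delta_j-t\Delta\,(\bar w_t-1)^2\bigg].
\end{equation}
Conditioning on $\bm{u}_t$ and using \eqref{eq:Pt} gives
$p_{k,t}=\mathbb{E}\,P_t(\bm{u}_t)$. The estimates for $\nu_t$ and $\sigma_t^2$
follow from \eqref{eq:mixing} and $\bar w_t=1+O(1/t)$.
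\end{IEEEproof}

\begin{lemma}[\textbf{Cost of a wrong prior}]
\label{lem:wrong}
For every $t\geq1$ there is a constant $C_t>0$ such that, for all $u\in\mathbb{R}$,
\begin{equation}
1-\frac{8+u^2}{2t\Delta}\;\leq\;
\frac{P_t(u)}{C_t\cosh\big((\xi-u)/2\big)}\;\leq\;1.
\label{eq:wrong}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The density of $\bm{L}_t$ is $c_t\,e^{\pm x/2}g_t(x)$, where
$g_t(x)\triangleq e^{-x^2/(4t\Delta)}$ and $c_t>0$ is the same under both
hypotheses. Substituting $x=-u\mp y$ in the two terms of \eqref{eq:Pt} yields
\begin{equation}
P_t(u)=c_t\int_0^\infty
\Big[\pi(\theta_1)\,e^{-u/2}g_t(y+u)+\pi(\theta_2)\,e^{u/2}g_t(y-u)\Big]
e^{-y/2}\,dy.
\end{equation}
Both values of $g_t$ lie between $1-(y^2+u^2)/(2t\Delta)$ and $1$. Furthermore,
$\int_0^\infty e^{-y/2}dy=2$, $\int_0^\infty y^2e^{-y/2}dy=16$, and
\[
\pi(\theta_1)\,e^{-u/2}+\pi(\theta_2)\,e^{u/2}
=2\sqrt{\pi(\theta_1)\pi(\theta_2)}\,\cosh\big((\xi-u)/2\big).
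\]
Hence \eqref{eq:wrong} holds with $C_t=4c_t\sqrt{\pi(\theta_1)\pi(\theta_2)}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:proof}

Lemma~\ref{lem:wrong} at $u=\xi$ gives $p_t^\star/C_t=1+O(1/t)$. Now apply it at
the variable $\bm{u}_t$ of Lemma~\ref{lem:random} and take expectations. The
quantity $\mathbb{E}\big[(8+\bm{u}_t^2)\cosh((\xi-\bm{u}_t)/2)\big]$ is bounded in
$t$, because $\bm{u}_t$ is Gaussian with bounded mean and variance. Therefore,
\begin{equation}
\frac{p_{k,t}}{C_t}
=\mathbb{E}\cosh\left(\frac{\xi-\bm{u}_t}{2}\right)+O(1/t)
=e^{\sigma_t^2/8}\cosh\left(\frac{\xi-\nu_t}{2}\right)+O(1/t),
\end{equation}
where the second equality uses
$\mathbb{E}\,e^{\pm\bm{u}_t/2}=e^{\pm\nu_t/2+\sigma_t^2/8}$. Inserting
$\nu_t=\xi_{\mathrm{net}}/\alpha+O(1/t)$ and $\sigma_t^2=8\varepsilon_k+O(1/t)$,
and dividing by $p_t^\star/C_t$, we obtain \eqref{eq:main}.\hfill$\blacksquare$

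\end{document}
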